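# THE OPTIMAL LOG-KERNEL ERROR OF PRF ATTENTION, WITH AND WITHOUT UNBIASEDNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positive random features (PRF) make softmax attention linear in the sequence length, and the recent GMProp method trains their sampling law on the log-kernel mean squared error (MSE). We determine how small this error can be with $m$ features. For independent Gaussian queries and keys, every unbiased estimator made of $m$ nonnegative features has root log-kernel MSE at least the sphere-packing exponent of a Gaussian channel at rate $\log m$. The bound holds in every dimension, for all feature maps and all couplings. A linear gauge and one Gaussian mixture, the same for every $m$, attain it up to lower-order terms. For arbitrary data we give bounds in terms of $k$-means. We then show that in high dimension unbiasedness causes almost all of this error. Randomizing the importance weights and raising them to a power turns a diverging error into a constant, at the same inference cost. For heads whose logits are spread over many weak directions we find this constant exactly, and prove that no learned frequencies, weights or gauge improve on it.

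## 1 INTRODUCTION

PRF attention replaces the kernel $\kappa(q,k)=e^{q^\top k}$ by a sum of $m$ products of positive features, which removes the quadratic cost of softmax attention (Choromanski et al., 2021). GMProp (Anonymous, 2026) learns the law of these features and a change of coordinates, called the gauge, and uses importance weights to stay unbiased. Its authors observe that on pretrained models the variance is dominated by a few pairs, so they train on the squared error of $\log\hat\kappa$ instead. That error falls slowly with $m$. Their experiments cannot tell whether the cause is the proposal, the feature map, the coupling of the draws, or unbiasedness itself.

**Keeping the estimator unbiased.** We optimize over the first three at once. Theorem 1 bounds the error of every unbiased estimator with nonnegative features, and Theorem 2 attains the bound with importance-sampled PRF. On Gaussian heads, therefore, no new nonnegative feature map or coupling can improve on a gauge and a Gaussian mixture at leading order. Theorem 3 gives bounds for arbitrary data.

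**Giving up unbiasedness.** An unbiased estimator must avoid overshooting even at pairs that the data almost never produce. This forces it to undershoot at typical pairs. We introduce *stable weights*, under which $\hat\kappa/\kappa$ is asymptotically a fixed positive stable variable (Theorem 4). Theorem 5 shows that these weights are optimal.

**Two scaling laws.** Let $T=\operatorname{tr}(\Sigma_q\Sigma_k)^{1/2}$ and $\log m\sim\alpha T$ with $0<\alpha<1$. For the diffuse heads defined in section 2, the optimal log-kernel MSE is asymptotically

$$
\underbrace{(1-\sqrt\alpha)^4\,T^2}_{\text{all unbiased positive estimators}}
\qquad\text{against}\qquad
\underbrace{\frac{\pi^2}{6}\Big(\frac1{\alpha^2}-1\Big)}_{\text{PRF with arbitrary weights}}. \tag{1}
$$

## 2 PRELIMINARIES

**Positive estimators.** A *positive estimator with $m$ features* is
$$\hat\kappa(q,k)=\sum_{j=1}^m f_j(q)\,g_j(k),$$
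where $f_j,g_j:\mathbb R^d\to[0,\infty)$ are jointly measurable random functions. They are independent of the pair $(q,k)$, but may depend on its law $\mathcal P$ and on each other in any way. The estimator is *unbiased* if $\mathbb E\hat\kappa(q,k)=\kappa(q,k)$ for all $q,k\in\mathbb R^d$. We write
$$Z=\hat\kappa(q,k)/\kappa(q,k),\qquad \mathcal L_{\log}=\mathbb E(\log Z)^2,$$
with the expectation over the features and $(q,k)\sim\mathcal P$. This is the objective in equation 12 of Anonymous (2026).

**PRF estimators.** Let $\phi^+_\omega(q)=e^{\omega^\top q-\|q\|^2/2}$. A *PRF estimator* has an invertible gauge $A$, frequencies $\omega_j$ and weights $w_j>0$, all possibly random:
$$
\hat\kappa(q,k)=\sum_{j=1}^m w_j\,\phi^+_{\omega_j}(Aq)\,\phi^+_{\omega_j}(A^{-\top}k),
\qquad
Z=\sum_{j=1}^m w_j\,e^{\omega_j^\top x-\|x\|^2/2}. \tag{2}
$$
Here $x=Aq+A^{-\top}k$ is the *pair sum*. Draws from a proposal $r$, with importance weights $w_j=\mathcal N(\omega_j\mid0,I)/(m\,r(\omega_j))$, give the unbiased estimator with
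$$
Z=\frac1m\sum_{j=1}^m\frac{\mathcal N(\omega_j\mid x,I)}{r(\omega_j)}. \tag{3}
$$

**Gaussian heads.** In a *Gaussian head*, $q$ and $k$ are independent Gaussians with positive definite covariances $\Sigma_q,\Sigma_k$. Translations and gauges do not change the attainable errors in either class of estimators. We therefore center the head and apply the balancing gauge (Likhosherstov et al., 2023; Anonymous, 2026), after which
$$q,k\sim\mathcal N(0,S),\qquad S=\operatorname{diag}(s_1,\dots,s_d),$$
where the $s_i^2$ are the eigenvalues of $\Sigma_q\Sigma_k$. Our constructions use $A=I$ in these coordinates. Put $T=\operatorname{tr}S$ and $\lambda_i=2s_i$.

A sequence of heads is *diffuse* if $\|S\|\to0$ and $T/\sqrt d\to\infty$. For $S=sI$, this says that the standard deviation of the logits is much larger than $1$ and much smaller than $\sqrt d$.

## 3 METHOD

### 3.1 THE EXPONENT

For $0<p\le1$, define $\tau_i=\tau_i(p)>0$ and $\beta_i$ by
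$$
\beta_i=1+p\tau_i,\qquad \tau_i\beta_i=p\lambda_i(1+\tau_i). \tag{4}
$$
This quadratic has one positive root, which is continuous in $p$ and at most $\lambda_i$. Set
$$
R_p=\frac12\sum_i\log\beta_i,\qquad
\Delta_p=\frac12\sum_i\Big[\frac{(1-p)\lambda_i}{\beta_i}-\log\frac{1+\tau_i}{\beta_i}\Big],
$$
$$
\Delta(R)=\sup_{0<p\le1}\Big[\Delta_p+\frac{1-p}{p}\,(R_p-R)\Big]. \tag{5}
$$
The function $\Delta$ is convex, nonincreasing, and positive for $R<R_1=\frac12\log\det(I+2S)$. For $S=sI$, it is $d$ times the sphere-packing exponent of the Gaussian channel with signal-to-noise ratio $2s$ at rate $R/d$ (Shannon, 1959; Gallager, 1968). We use only the definition.

### 3.2 THE LIMIT OF UNBIASED FEATURES

**Theorem 1** (The sphere-packing bound, proved in Appendix A.1). *On any Gaussian head, every unbiased positive estimator with $m$ features satisfies*
$$\sqrt{\mathcal L_{\log}}\ \ge\ \mathbb E[-\log Z]\ \ge\ \Delta(\log m).$$

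The proof applies unbiasedness under a second pair law, in which queries and keys tend to point in opposite directions. Reverse hypercontractivity shows that a product $f(q)g(k)$ which is useful under $\mathcal P$ must be large under that law.

### 3.3 WHY ONE MIXTURE OF GAUSSIANS SUFFICES

Let $N=\lceil R_1\rceil$. For $1\le n\le N$ choose $p_n$ with $R_{p_n}=\min(n,R_1)$, which is possible because $R_p\to0$ as $p\to0$. Define
$$
r^\star=\frac1N\sum_{n=1}^N\mathcal N\big(0,\ I+\operatorname{diag}\tau(p_n)\big). \tag{6}
$$

**Theorem 2** (One proposal for every feature count, proved in Appendix A.2). *There is a universal constant $K$ with the following property. On any Gaussian head, suppose that $R\ge0$ and*
$$\sqrt{\log m}\ge\sqrt R+K\sqrt{\log(2+d+T)}.$$
*Then equation 3 with i.i.d. draws from $r^\star$ satisfies*
$$\sqrt{\mathcal L_{\log}}\ \le\ \Delta(R)+K\sqrt{(1+\|S\|)\,\Delta(R)}+K .$$

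The proposal does not depend on $m$, since each component serves a different feature count. For $S=sI$ its components are spherical, so it belongs to the GMProp family. In general each component has one width per coordinate.

### 3.4 ARBITRARY PAIR LAWS

Fix any gauge, and let $x$ and $y$ be the sum and the difference of the gauged query and key. Let
$$D_m(x)=\inf_{c_1,\dots,c_m}\mathbb E\min_j\|x-c_j\|^2$$
be the $k$-means error with $m$ centres. Let $D_m(x\mid y)$ be the same quantity for the conditional law of $x$ given $y$, averaged over $y$.

**Theorem 3** (The $k$-means bounds, proved in Appendix A.3). *For any pair law with finite second moments,*
$$\tfrac14D_m(x\mid y)-\log m\ \le\ \inf\mathbb E[-\log Z]\ \le\ \tfrac12D_m(x)+\log m,$$
*where the infimum is over unbiased positive estimators with $m$ features. The upper bound uses a mixture of $m$ unit-width Gaussians at the $k$-means centres, with one draw per component.*

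When $x$ and $y$ are independent, this mixture has optimal mean log-error up to a factor $2$ and an additive $3\log m$. In general, if $x$ has a conditional density given $y$, Shannon's lower bound on distortion gives
$$D_m(x\mid y)\ge\frac d{2\pi e}\,e^{2h(x\mid y)/d}\,m^{-2/d},$$
where $h$ is differential entropy. So the slow decay in $m$ is not special to Gaussian data.

### 3.5 STABLE WEIGHTS

Fix $0<\alpha<1$. Draw $\omega_j\sim r=\mathcal N(0,\,2S+I/\alpha)$ and $U_j\sim\mathrm{Unif}(0,1)$, all independent. In equation 2 use the weights
$$
w_j=c_\alpha\left(\frac{\mathcal N(\omega_j\mid0,I/\alpha)}{m\,U_j\,r(\omega_j)}\right)^{1/\alpha},
\qquad
c_\alpha=\frac{e^{-\gamma(1/\alpha-1)}}{\Gamma(1-\alpha)^{1/\alpha}}, \tag{7}
$$
where $\gamma$ is Euler's constant. In effect we sample for the flatter kernel $\kappa^\alpha$, which needs fewer features, and sharpen each term separately. Only the cached frequencies and weights change, so the inference cost is that of GMProp.

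**Theorem 4** (Stable weights, proved in Appendix A.4). *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Along any sequence of Gaussian heads with*
$$\log m\ge\tfrac{1+\varepsilon}2\log\det(I+2\alpha S)\qquad\text{and}\qquad\frac{\log m}{\log(2+d+T)}\to\infty,$$
*the weights of equation 7 give $\mathbb E\log Z\to0$ and $\mathcal L_{\log}\to\frac{\pi^2}6(\alpha^{-2}-1)$.*

The remaining error looks like noise injected by the $U_j$, which a trained deterministic design might remove. It cannot be removed.

**Theorem 5** (Optimality of stable weights, proved in Appendix A.5). *On diffuse heads with $\log m\sim\alpha T$ and $0<\alpha<1$, every sequence of PRF estimators, with arbitrary gauges, frequencies and weights, satisfies*
$$\liminf\mathcal L_{\log}\ \ge\ \frac{\pi^2}6\,(\alpha^{-2}-1).$$

## 4 THE TWO SCALING LAWS

**Corollary 1** (Proved in Appendix A.6). *On diffuse heads with $\log m\sim\alpha T$ and $0<\alpha<1$, the infimum of $\mathcal L_{\log}$ over unbiased positive estimators is $(1+o(1))(1-\sqrt\alpha)^4T^2$. Its infimum over PRF estimators tends to $\frac{\pi^2}6(\alpha^{-2}-1)$.*

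**Heads of fixed scale.** Let $S=sI$ with $s$ fixed, and let $\log m\sim\rho d$ with $0<\rho<\frac12\log(1+2s)$. By Theorems 1 and 2, the optimal unbiased error is $(1+o(1))\Delta(\rho d)^2=\Theta(d^2)$. By Theorem 4, stable weights with any fixed $\alpha<(e^{2\rho}-1)/(2s)$ have error $O(1)$.

**A finite example.** Theorem 1 has no hidden constants. Table 1 evaluates it at the feature counts used by Anonymous (2026). The bound stays positive until $m=3^{32}$.

Table 1: Lower bound on $\mathcal L_{\log}$ for every unbiased positive estimator, with $d=64$ and $S=I$, rounded down.

| $m$ | 16 | 256 | 4096 |
|---|---|---|---|
| $\Delta(\log m)^2$ | 1400 | 770 | 430 |

## 5 RELATED WORK

**Random-feature attention.** FAVOR# minimizes a variance criterion within a parametric family (Likhosherstov et al., 2023). Sernau et al. (2024) find the variance-optimal proposal for a given feature map, and Reid et al. (2023) optimize within a class of couplings. The closest lower bound we know is that of Otsuka et al. (2026), who find the order of the worst-case MSE of unbiased features on a ball. All of these results concern second moments of $\hat\kappa$. Rare draws can dominate such moments, so they give no lower bound on the error of $\log\hat\kappa$. To our knowledge, no optimality result for the log-kernel MSE was known.

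**Importance sampling and common information.** Chatterjee & Diaconis (2018) locate the sample size at which importance sampling starts to work. We use their truncation argument to study the error below that size. The fractional moments in Theorem 1 follow Gallager (1968), and the resulting formula resembles the random energy model (Derrida, 1981). Recoupling the two factors of a nonnegative product also underlies the converses for exact common information (Yu & Tan, 2020; Yu, 2026). Those results concern the entropy of an exact factorization, rather than the error at a given feature count.

**Stable laws and maxima.** Equation 7 adapts the series representation of stable variables (LePage et al., 1981). It is related to stable sketches (Indyk, 2006) and to the Poisson functional representation (Li & El Gamal, 2018). Lower bounds on the variance of Gaussian maxima, up to constant factors, appear in Ding et al. (2015) and Vijaykumar (2026). Theorem 5 needs the exact constant for a different functional. Its proof uses the Gumbel-max identity and a version of the dissection of Voronoi cells due to Rogers (1958).

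## 6 CONCLUSION

On Gaussian heads, a gauge and a Gaussian mixture are asymptotically optimal among all unbiased positive estimators, so the slow decay of their log-kernel error cannot be trained away. Changing the weights reduces that error to a constant, which is optimal for PRF on diffuse heads.

The results have three limits. The exact laws assume independent Gaussian queries and keys, and Theorems 4 and 5 are asymptotic. Theorem 5 covers the PRF architecture, not every biased feature map. Finally, a factor common to an attention row cancels on normalization, so our bounds do not by themselves determine a model's cross-entropy. We report no experiments.

## A PROOFS

### A.1 THE SPHERE-PACKING BOUND

We use reverse hypercontractivity in its two-function form (Borell, 1982; see Mossel et al., 2013). Let $\xi,\xi'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. If $0<p<1$ and $|\rho|\le1-p$, then for all measurable $F,G\ge0$,
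$$
\mathbb E[F(\xi)^p]\ \mathbb E[G(\xi')^p]\ \le\ \big(\mathbb E[F(\xi)G(\xi')]\big)^p. \tag{8}
$$

Since $\mathbb EZ=1$, the expectation $\mathbb E\log Z$ is defined in $[-\infty,0]$. This covers $p=1$ in equation 5, so fix $p<1$.

*Four pair laws.* Let $x=q+k$ and $y=q-k$. Write $\mathcal N[a,b]$ for the pair law under which all the $x_i,y_i$ are independent centered Gaussians with variances $a_i,b_i$. With coordinatewise operations and $\eta=\lambda+(1-p)\lambda/\beta$, we have $\mathcal P=\mathcal N[\lambda,\lambda]$, and we define
$$\mathcal P'=\mathcal N[\tau,\eta],\qquad Q=\mathcal N[\lambda/\beta,\lambda],\qquad Q'=\mathcal N[p\lambda/\beta,\eta].$$
Put $u(x)=\frac{p(1-p)}2\sum_ix_i^2/\beta_i$. Equation 4 gives
$$\frac1\lambda+p-\frac{p(1-p)}\beta=\frac\beta\lambda,\qquad\frac\tau{1+\tau}=\frac{p\lambda}\beta .$$
Consequently
$$
e^{u(x)-p\|x\|^2/2}\,d\mathcal P=e^{-R_p}\,dQ,\qquad
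e^{-\|x\|^2/2}\,d\mathcal P'=\prod_i(1+\tau_i)^{-1/2}\,dQ'. \tag{9}
$$

*One feature.* Let $q=\zeta+\xi$ and $k=-\zeta+\xi'$, where all three vectors are centered Gaussian. Give $\xi$ and $\xi'$ variances $\lambda/(2\beta)$ and coordinatewise correlation $\rho$. Let $\zeta$ be independent of them, with variances $(\lambda-\lambda/\beta)/4$. The pair then has law
$$\mathcal N\big[(1+\rho)\lambda/\beta,\ \lambda-\rho\lambda/\beta\big],$$
which is $Q$ for $\rho=0$ and $Q'$ for $\rho=p-1$. Apply equation 8 conditionally on $\zeta$, and then Jensen's inequality in $\zeta$. This gives
$$\mathbb E_Q\big[(F(q)G(k))^p\big]\le\big(\mathbb E_{Q'}[F(q)G(k)]\big)^p .$$
Each term $X_j=f_j(q)g_j(k)/\kappa(q,k)$ has the form $F(q)G(k)e^{-\|x\|^2/2}$. By equation 9, for every realization of the features,
$$
\mathbb E_{\mathcal P}[e^{u}X_j^p]\le e^{-R_p}\prod_i(1+\tau_i)^{p/2}\,(\mathbb E_{\mathcal P'}X_j)^p. \tag{10}
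$$

*All features.* Unbiasedness gives $\sum_j\mathbb E\,\mathbb E_{\mathcal P'}X_j=1$. By concavity, $\sum_j\mathbb E(\mathbb E_{\mathcal P'}X_j)^p\le m^{1-p}$. Also $Z^p\le\sum_jX_j^p$. Jensen's inequality and equation 10 now give
$$\mathbb Eu+p\,\mathbb E\log Z\le\log\mathbb E[e^uZ^p]\le-R_p+\frac p2\sum_i\log(1+\tau_i)+(1-p)\log m .$$
Since $\mathbb Eu=\frac{p(1-p)}2\sum_i\lambda_i/\beta_i$, this rearranges to
$$\mathbb E[-\log Z]\ge\Delta_p+\frac{1-p}p(R_p-\log m).$$
Take the supremum over $p$. The first inequality of the theorem is Cauchy–Schwarz. □

### A.2 ONE PROPOSAL FOR EVERY FEATURE COUNT

**Lemma 1** (Information density). *Let $(x,\omega)$ be jointly Gaussian with finite mutual information $I$. Let $\imath$ be the log-ratio of its density to the product of its marginal densities. Then $\Pr\big(\imath>(\sqrt I+\sqrt t)^2\big)\le e^{-t}$ for all $t>0$.*

*Proof.* Let $\rho_i$ be the canonical correlations, so that $I=-\frac12\sum_i\log(1-\rho_i^2)$. Diagonalizing gives $\imath=I+\frac12\sum_i\rho_i(\xi_i^2-\xi_i'^2)$ with independent standard normals. For $0\le\theta\le1$,
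$$\mathbb Ee^{\theta(\imath-I)}=\prod_i(1-\theta^2\rho_i^2)^{-1/2}\le e^{\theta^2I}.$$
Apply Markov's inequality with $\theta=\min(1,\sqrt{t/I})$. □

*Proof of Theorem 2.* Take $p=p_n$ with $n=\min(\lfloor R\rfloor+1,N)$. Then $R_p\le R+1$. Also $\Delta_p\le\Delta(R)$, because either $R_p\ge R$ or $p=1$.

*A test channel.* Let $W(\omega\mid x)=\mathcal N(\omega\mid x,I)$. Let $V(\cdot\mid x)$ have independent coordinates $\mathcal N(p\sigma_i^2x_i,\sigma_i^2)$, where $\sigma_i^2=(1+\tau_i)/\beta_i$. Draw $x\sim\mathcal N(0,2S)$ and $\omega\sim V(\cdot\mid x)$. By equation 4, $\omega_i$ has variance $1+\tau_i$. Hence the law of $\omega$ is the $n$th component of $r^\star$, and the mutual information is $R_p$.

Under this joint law, $J=\log(V/W)$ is a sum of independent terms
$$J_i=-\log\sigma_i-\tfrac12\xi_i^2+\tfrac12(\sigma_i\xi_i-b_i\xi_i')^2,\qquad b_i^2=(1-p)^2\lambda_i/\beta_i^2,$$
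with $\xi_i,\xi_i'$ independent standard normals. Put $a_i=\sigma_i^2-1\ge0$. Equation 4 gives $a_i+b_i^2=(1-p)\lambda_i/\beta_i\le\lambda_i$. Therefore
$$\mathbb EJ_i=\tfrac12\big(a_i-\log(1+a_i)+b_i^2\big)\ge\frac{a_i^2}{4(1+a_i)}+\frac{b_i^2}2,$$
$$\operatorname{Var}J_i=\tfrac12(a_i+b_i^2)^2+b_i^2\le4(1+\lambda_i)\,\mathbb EJ_i .$$
Summing gives $\mathbb EJ=\Delta_p$ and $\operatorname{Var}J\le4(1+2\|S\|)\Delta_p$.

*The draws cover the test channel.* Now draw $\omega_j\sim r^\star$. Set
$$Y_j=\frac{V(\omega_j\mid x)}{r^\star(\omega_j)},\qquad\bar Y=\frac1m\sum_jY_j,\qquad t=8\log(2+d+T).$$
We have $Y_j\le Ne^{\imath(x,\omega_j)}$ and $N\le T+1$. For $K$ large enough, the hypothesis gives
$$\log m\ge(\sqrt{R_p}+\sqrt t)^2+t+\log N.$$
By Lemma 1, $\mathbb E[Y_j\mathbf 1\{Y_j>me^{-t}\}]\le e^{-t}$. Given $x$, the average of the remaining parts $Y_j\mathbf 1\{Y_j\le me^{-t}\}$ has variance at most $e^{-t}$. Hence $\mathbb E|\bar Y-1|\le3e^{-t/2}$, and $\Pr(\bar Y<\frac12)\le6e^{-t/2}$.

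*The error.* We have $Z=\frac1m\sum_jY_je^{-J(x,\omega_j)}$. On the event $\bar Y\ge\frac12$, Jensen's inequality with weights proportional to $Y_j$ gives
$$-\log Z\le\log2+\Delta_p+\Big(\frac2m\sum_jY_j\big(J(x,\omega_j)-\Delta_p\big)^2\Big)^{1/2}.$$
The last term has $L^2$ norm $\sqrt{2\operatorname{Var}J}$.

On the complementary event, use $r^\star\le(2\pi)^{-d/2}$ and Jensen's inequality in equation 3 to get $-\log Z\le\frac1{2m}\sum_j\|\omega_j-x\|^2$. The right side has $L^4$ norm $O(d+T)$, so this event contributes $O((d+T)e^{-t/8})=O(1)$ in $L^2$.

Finally, $\mathbb E(\log_+Z)^2\le\mathbb EZ=1$. Adding the three contributions proves the theorem. □

### A.3 THE $k$-MEANS BOUNDS

Write $q,k$ for the gauged pair.

*Lower bound.* We may assume that $\log Z$ is integrable. Fix the features and $y$. Let $(q,k)$ and $(q',k')$ have difference $y$ and sums $x$ and $x'$. Then $q-q'=k-k'=(x-x')/2$, so the terms $X_j=f_jg_j/\kappa$ satisfy
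$$
X_j(q,k')\,X_j(q',k)=X_j(q,k)\,X_j(q',k')\,e^{\|x-x'\|^2/4}. \tag{11}
$$
Let $\mathbb E_0$ average over independent $x,x'$ from the conditional law given $y$, and put $B=\mathbb E_0Z(q,k')$. Write $G_j=X_j/Z\le1$, and let primes denote values at $(q',k')$. Symmetry, the arithmetic–geometric mean inequality and equation 11 give
$$B\ge\sum_j\mathbb E_0\Big[\sqrt{X_jX_j'}\,e^{\|x-x'\|^2/8}\Big]\ge\sum_j\mathbb E_0\Big[G_jG_j'\sqrt{ZZ'}\,e^{\|x-x'\|^2/8}\Big].$$

Now draw $x$, then an index $J$ with probabilities $G_j$, and then $x'$ as a conditionally independent copy of $x$ given $J$. With $\pi_j=\Pr(J=j)$, the last sum equals $\mathbb E[\pi_J\sqrt{ZZ'}e^{\|x-x'\|^2/8}]$. By Jensen's inequality,
$$\log B\ge-\log m+\mathbb E\log Z+\tfrac14\,\mathbb E\big\|x-\mathbb E[x\mid J]\big\|^2 .$$
The last expectation is at least the conditional $k$-means error. Average over $y$ and the features. Unbiasedness gives $\mathbb E\log B\le\log\mathbb EB=0$, which proves the lower bound.

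*Upper bound.* Let $r=\frac1m\sum_j\mathcal N(c_j,I)$ and $\omega_j\sim\mathcal N(c_j,I)$. Equation 3 is unbiased, because the laws of the $\omega_j$ average to $r$. Given $x$, keep only the term whose centre $c_j$ is nearest to $x$. Then
$$\mathbb E[-\log Z\mid x]\le\log m+\tfrac12\|x-c_j\|^2-\mathrm{KL}\big(\mathcal N(c_j,I)\,\big\|\,r\big).$$
Drop the last term and average over $x$. □

### A.4 STABLE WEIGHTS

Let $X(\omega)=\mathcal N(\omega\mid x,I/\alpha)/r(\omega)$. Substituting equation 7 into equation 2 gives
$$Z=c_\alpha Y,\qquad Y=\sum_{j=1}^m\Big(\frac{X(\omega_j)}{mU_j}\Big)^{1/\alpha}.$$
If $x\sim\mathcal N(0,2S)$ and $\omega\sim\mathcal N(x,I/\alpha)$, then $\log X$ is an information density with mean $\frac12\log\det(I+2\alpha S)$. By Lemma 1, there is $\delta=\delta(\varepsilon)>0$ such that $X>m^{1-\delta}$ has probability at most $m^{-2\delta}$ under this law. Call $x$ *good* if the conditional probability of this event is at most $m^{-\delta}$. Then $x$ is good with probability at least $1-m^{-\delta}$.

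*The limit law.* The substitution $v=mU/X$ gives $\mathbb E[e^{-tY}\mid x]=(1-\psi_x(t)/m)^m$, where
$$\psi_x(t)=\mathbb E_{\omega\sim\mathcal N(x,I/\alpha)}\int_0^{m/X(\omega)}\big(1-e^{-tv^{-1/\alpha}}\big)\,dv\ \le\ \Gamma(1-\alpha)\,t^\alpha .$$
The right side is the integral over $(0,\infty)$, and $\psi_x(t)$ tends to it uniformly over good $x$. Thus $Y$ converges in law to $\Gamma(1-\alpha)^{1/\alpha}Y_\alpha$, where $\mathbb Ee^{-tY_\alpha}=e^{-t^\alpha}$.

Integrating this transform against $t^{a-1}$ gives $\mathbb EY_\alpha^{-a}=\Gamma(1+a/\alpha)/\Gamma(1+a)$. Differentiating the logarithm at $a=0$ gives
$$\mathbb E\log Y_\alpha=\gamma(1/\alpha-1),\qquad\operatorname{Var}\log Y_\alpha=\tfrac{\pi^2}6(\alpha^{-2}-1).$$
It remains to show that $(\log Y)^2$ is uniformly integrable.

*The upper tail.* For every $y>0$,
$$\Pr(Y>y)\le2\,\mathbb E[1-e^{-Y/y}]\le2\,\Gamma(1-\alpha)\,y^{-\alpha}.$$

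*The lower tail.* Let $x$ be good, $m$ large and $y\ge m^{-\delta/\alpha}$. Each term of $Y$ exceeds $y$ with probability $\mathbb E_r\min(1,Xy^{-\alpha}/m)\ge y^{-\alpha}/(2m)$. Hence
$$\Pr(Y\le y\mid x)\le\exp(-y^{-\alpha}/2).$$
The remaining event, that $x$ is not good or $Y\le m^{-\delta/\alpha}$, has probability $O(m^{-\delta})$. Since $X(\omega)\ge e^{-\alpha\|\omega-x\|^2/2}$, we always have
$$-\log Y\le\alpha^{-1}\log m+\tfrac12\|\omega_1-x\|^2.$$
By Cauchy–Schwarz, the remaining event contributes $O\big(m^{-\delta/2}(\log m+d+T)^2\big)=o(1)$ to the second moment of the negative part of $\log Y$. □

### A.5 OPTIMALITY OF STABLE WEIGHTS

**Lemma 2** (Quadratics near the mode). *Let $f$ be a log-concave density on $\mathbb R^n$ with mode $z^*$, and let $H$ be a polynomial of degree at most two. If $f(z)\ge f(z^*)/e$, then $|H(z)-H(z^*)|\le C_n\sqrt{\operatorname{Var}_fH}$.*

*Proof.* Let $B=\{f\ge f(z^*)/e\}$, a bounded convex set. For $t\ge1$, log-concavity places $\{f\ge e^{-t}f(z^*)\}$ inside $z^*+t(B-z^*)$. Integrating gives $f(z^*)\operatorname{vol}B\ge c_n>0$. So $f$ dominates a multiple, depending only on $n$, of the uniform density on $B$. By John's ellipsoid theorem, the supremum norm and the normalized $L^2$ norm on $B$ are equivalent for quadratics, with constants depending only on $n$. Apply this to $H-\mathbb E_fH$. □

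**Lemma 3** (Max-affine approximation). *Assume the hypotheses of Theorem 5, and put $\Lambda=2S$. For each head let $h$ be any maximum of $m$ affine functions, and let $H(z)=h(z)-\frac12z^\top\Lambda z$. Then for $z\sim\mathcal N(0,I_d)$,*
$$\liminf\mathbb E H(z)^2\ge\frac{\pi^2}{6\alpha^2}.$$

*Proof.* Fix $n$. We prove the lower bound $\sum_{i\le n}(i\alpha)^{-2}$, which suffices.

*The dissection.* The cube $[-d,d]^d$ contains $z$ with probability $1-o(1)$. Cut it into the polytopes on which $h$ is affine, called *cells*. A face of codimension $i-1$ of a cell is determined by the cell and $i-1$ of its defining inequalities. So there are at most $(m+2d)^i=e^{(i\alpha+o(1))T}$ such faces. For each such face $F$ with $i\le n$, let
$$
c_F=\arg\max_{c\in F}\ \big[\,i\alpha\,h(c)-\tfrac12\|c\|^2\,\big]. \tag{12}
$$
Up to null sets, $F$ is the disjoint union of the pyramids with apex $c_F$ over those facets of $F$ that do not contain $c_F$. Iterating $n$ times dissects each cell $F_1$ into pieces $\operatorname{conv}(c_1,\dots,c_n,F_{n+1})$. The pieces are indexed by chains $F_1\supset\dots\supset F_{n+1}$, with $c_i=c_{F_i}$. In such a piece write
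$$z=b+\sum_{i\le n}\mu_i(c_i-b),\qquad b\in F_{n+1},\quad\mu_i\ge0,\quad|\mu|:=\sum_i\mu_i<1 .$$
The Jacobian of this map is a constant times $(1-|\mu|)^{d-n}$. So, given the chain and $b$, the point $z$ lies in an $n$-dimensional simplex and has density
$$f(z)\propto(1-|\mu|)^{d-n}e^{-\|z\|^2/2}.$$
On this simplex $f$ is log-concave and $H$ is quadratic. Let $z^*$ be the mode of $f$.

*The mode is typical.* The function $f(z)e^{\|z-z^*\|^2/2}$ is nonincreasing along each ray from $z^*$. Hence $\|z-z^*\|$ is stochastically dominated by the norm of an $n$-dimensional standard Gaussian. We claim that, for some deterministic $\epsilon\to0$, with probability $1-o(1)$,
$$
\big|\|z^*\|^2-d\big|\le\epsilon T,\qquad
\big|z^{*\top}\Lambda z^*-2T\big|\le\epsilon T,\qquad
c_i^\top z^*\le(1+\epsilon)\|c_i\|\sqrt{2i\alpha T}\quad(i\le n). \tag{13}
$$
With $z$ in place of $z^*$, the first two bounds follow from Chebyshev's inequality and $\sqrt d=o(T)$. The third follows from a union bound over the faces. All three survive a displacement of bounded norm, which proves the claim.

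It therefore suffices to bound $\liminf\operatorname{Var}_fH$ from below along any sequence of simplices satisfying equation 13. Passing to a subsequence, we may assume that these variances converge to a finite limit.

*Moving toward a vertex.* Suppose that $z^*\in F_i$. Let $a$ be the gradient of $h$ on the cell. At $z^*$, the derivatives of $-\log f$ and of $H$ in the direction $c_i-z^*$ are
$$\varrho_i=d-n+z^{*\top}(c_i-z^*)\ge0,\qquad v_i=(a-\Lambda z^*)^\top(c_i-z^*).$$
Put $M_i=\frac12\|c_i\|^2+i\alpha T$. Equation 13 gives
$$c_i^\top z^*\le(1+o(1))M_i,\qquad\varrho_i\le(1+o(1))M_i.$$
Since $z^*\in F_i$, first-order optimality in equation 12 gives
$$i\alpha\,a^\top(c_i-z^*)\ge\|c_i\|^2-c_i^\top z^*.$$
Also $|c_i^\top\Lambda z^*|\le\|c_i\|\sqrt{3\|\Lambda\|T}=o(M_i)$, because $\|\Lambda\|\to0$. Combining these bounds,
$$i\alpha\,v_i\ \ge\ \|c_i\|^2-c_i^\top z^*+2i\alpha T-o(M_i)\ \ge\ (1-o(1))M_i .$$
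Since $M_i\ge\alpha T$ and $\sqrt d=o(T)$, we conclude that
$$
0\le\varrho_i/v_i\le i\alpha+o(1),\qquad d+\|c_i-z^*\|^2=o(v_i^2). \tag{14}
$$

Move from $z^*$ by $(y/v_i)(c_i-z^*)$, with $y\ge0$ bounded. The second part of equation 14 makes all second-order terms vanish. Thus $\log f$ falls by $(\varrho_i/v_i)y+o(1)$, and $H$ rises by $y+o(1)$.

It follows that $\varrho_i/v_i$ cannot tend to zero along a subsequence. Otherwise Lemma 2 would give $y\le C_n\sqrt{\operatorname{Var}_fH}+o(1)$ for every fixed $y$, contrary to the boundedness of the variances.

*The mode is the base point.* Suppose that $z^*\ne b$, and let $i$ be the smallest index with $\mu_i>0$ at $z^*$. Then $z^*\in F_i$. The line from $c_i$ through $z^*$ continues past $z^*$ inside the simplex, so $\varrho_i=0$. By the previous step this happens only finitely often. Hence eventually $z^*=b$, which lies in every $F_i$, and equation 14 holds for all $i\le n$.

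*Conclusion.* Pass to a further subsequence with $\varrho_i/v_i\to\theta_i\in(0,i\alpha]$ for each $i$, and set $y_i=v_i\mu_i$. Uniformly for bounded $y$,
$$\log\frac{f(z)}{f(b)}=-\sum_i\theta_iy_i+o(1),\qquad H(z)-H(b)=\sum_iy_i+o(1).$$
Log-concavity gives the global bound $f(z)/f(b)\le\exp(-\sum_i\varrho_iy_i/v_i)$. By dominated convergence, the $y_i$ converge jointly in law to independent exponentials with rates $\theta_i$. Variance is lower semicontinuous under convergence in law, so
$$\lim\operatorname{Var}_fH\ge\sum_{i\le n}\theta_i^{-2}\ge\sum_{i\le n}(i\alpha)^{-2}.\qquad\square$$

*Proof of Theorem 5.* Condition on the gauge, the frequencies and the weights.

*The gauge.* For square matrices, the ordered singular values satisfy $\sigma_i(XX^\top+YY^\top)\ge2\sigma_i(X^\top Y)$ (Bhatia & Kittaneh, 1990). Take $X=AS^{1/2}$ and $Y=A^{-\top}S^{1/2}$. Then $XX^\top+YY^\top$ is the covariance of the pair sum, and $X^\top Y=S$. So the pair sum can be realized as
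$$x=x_0+O\Lambda^{1/2}z,$$
with $O$ orthogonal, $z$ standard Gaussian, and $x_0$ independent of $z$.

*From the sum to a maximum.* Let $G_1,\dots,G_m$ be independent standard Gumbel variables, and put
$$H=\max_j\big(\log w_j+G_j+\omega_j^\top x\big)-\tfrac12\|x\|^2-\gamma .$$
Given $x$, the Gumbel-max identity says that $H$ has the law of $\log Z+G_1-\gamma$. Therefore
$$\mathbb EH^2=\mathcal L_{\log}+\pi^2/6.$$
Given $x_0$ and the $G_j$ instead, $H$ is a function of $z$ of the form in Lemma 3. That lemma holds for every sequence of functions $h$, and hence uniformly in $h$. So $\liminf\mathbb EH^2\ge\pi^2/(6\alpha^2)$, which proves the theorem. □

### A.6 THE TWO SCALING LAWS

Since $0<\tau_i\le\lambda_i\le2\|S\|\to0$, we have uniformly in $p$
$$\Delta_p+\frac{1-p}pR_p=\frac12\sum_i\Big[\frac{(1-p)\lambda_i}{\beta_i}-\log(1+\tau_i)+\frac{\log\beta_i}p\Big]=(1-p)T+O(\|S\|T).$$
Optimizing over $p$ in equation 5 gives $\Delta(R)=(\sqrt T-\sqrt R)^2+o(T)$, uniformly for $0\le R\le T$. On diffuse heads $\log(2+d+T)=o(T)$, so Theorems 1 and 2 give the first claim of Corollary 1.

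For the second claim, Theorem 5 gives the lower bound. For every $\alpha'<\alpha$ we have $\frac12\log\det(I+2\alpha'S)\le\alpha'T$, so Theorem 4 applies with index $\alpha'$. Letting $\alpha'\uparrow\alpha$ gives the matching upper bound. □
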